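# THE LIMITS OF $L_p$ SMOOTHING IN STATIC STATE FEEDBACK $H^\infty$ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The technique of Fisher, Moore and Teo replaces an $H^\infty$ cost by the $L_{2p}$-norm of the largest singular value. We study it for unstructured static state feedback, on single-input plants with one unstable mode and with the control effort as output. On this class the $H^\infty$ problem and the quadratic problem $p=1$ are both elementary.

For every fixed $p>1$ we find the exact approximation threshold of the smoothed problem on this class. An explicit gain is optimal to within a closed-form factor $\rho_p>1$, and achieving any smaller factor is NP-hard. We also show that solving the smoothed problem accurately can be harmful. For any finite set of exponents $p>1$ there is a third-order plant on which every nearly optimal gain misses the $H^\infty$ optimum by as large a factor as we please. Within the class, three states are necessary for this.

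KEY WORDS  $H^\infty$ optimization  Smoothing  State feedback  Hardness of approximation  Hurwitz polynomials

## 1. INTRODUCTION AND BACKGROUND

Let $W_k$ be a closed-loop transfer function depending on a controller parameter $k$. To minimize $\phi(k)=\|W_k\|_\infty$, Fisher, Moore and Teo¹ minimize

$$\phi_p(k)=\left\{\int_0^c \bar\sigma[W_k(\mathrm j\omega)]^{2p}\,\mathrm d\omega\right\}^{1/2p} \tag{1}$$

for increasing $p$, where $\bar\sigma$ is the largest singular value. They prove that, on a compact parameter set, a subsequence of global minimizers of $\phi_p$ converges to a minimizer of $\phi$. Their practical case rests on two further observations: the smooth problems are readily solved, and a few exponents, such as 5, 20 and 100, usually suffice. Our purpose is to determine how far these observations can be made into theorems.

Unstructured state feedback would seem the most favourable setting. Static gains achieve the $H^\infty$ infimum.² Under standard assumptions every stationary gain is globally optimal, both for the quadratic cost and for the $H^\infty$ cost.³⁻⁵ There are related results for mixed $H^2/H^\infty$ design.⁶ One might expect the costs (1), which lie between the quadratic and $H^\infty$ costs, to be equally tractable.

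We prove that they are not. The following statements concern the class $\mathscr C$ of Section 2, with $p>1$ fixed and $c=\infty$.

(a) The minimum of $\phi_p$ is trivially approximated within the factor

$$\rho_p=\left\{\frac{(2p)^{2p}}{2\pi(2p-1)^{2p-1}}\int_0^\infty\frac{\mathrm d\omega}{(1+\omega^2)^p}\right\}^{1/2p}>1 \tag{2}$$

and it is NP-hard to approximate it within any smaller factor (Theorem 1). For example, $\rho_2=(32/27)^{1/4}$.

(b) With three states, the ratio of the $H^\infty$ norm of a minimizer of $\phi_p$ to the $H^\infty$ infimum is unbounded (Theorem 2). With at most two states it is bounded (Theorem 3). By contrast, the quadratic optimum has ratio 2 on every plant in $\mathscr C$.

Both negative results carry over to a compact parameter set and a finite $c$, as used in Reference 1.

The closest earlier results concern stabilization. Blondel and Tsitsiklis⁷ proved NP-hardness when the entries of the gain are confined to intervals. Unrestricted static output feedback was recently shown to be NP-hard by Löfberg⁸ and by Ahmadi *et al.*⁹ (see also References 10 and 11). Our reduction shares with References 8 and 11 the idea of encoding discrete choices by Routh-type inequalities in a frequency-separated affine family of polynomials. In those problems it is already hard to find a feasible gain. Here the whole state is measured, the gain is free, and a stabilizing gain is evident, so the difficulty comes from the cost alone. We know of no earlier result of type (a) or (b) for this problem.

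The mechanism is as follows. For $p>1$ the best treatment of one unstable mode is irrational, so the cost can be lowered by moving more closed-loop poles to the time scale of that mode. A static gain can obtain these poles only by taking them from the slow stable modes. The remaining slow poles must then satisfy linear constraints, which we are free to prescribe.

Section 2 describes the plants and their closed loops. Section 3 establishes the threshold. Section 4 gives the third-order example and discusses the consequences for computation.

## 2. STABILIZING GAINS AND THE SMOOTHED PROBLEM

Let $\mathscr C$ be the class of plants

$$\dot x=Ax+bu+Ew,\qquad z=-u,\qquad A=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1}),\quad b=(1,\dots,1)^{\mathrm T} \tag{3}$$

which satisfy the following conditions.

(C1) $\lambda_0=1$, and the other $\lambda_i$ are distinct and negative.

(C2) $E$ is real and of full row rank, with rows $E_0,\dots,E_{n-1}$ and $|E_0|=1$.

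Here $|\cdot|$ is the Euclidean norm. The feedback $u=-kx$ gives the row vector

$$W_k(s)=k(sI-A+bk)^{-1}E.$$

All minima are over stabilizing $k$. For such $k$ the function $W_k$ is stable, strictly proper and analytic in $k$, and it has only one singular value. Thus assumptions (A1)–(A3) of Reference 1 hold.

We allow real $p\ge1$ and write

$$r=2p,\qquad \|W\|_r=\left\{\int_0^\infty|W(\mathrm j\omega)|^r\,\mathrm d\omega\right\}^{1/r},\qquad \phi_p(k)=\|W_k\|_r .$$

A real polynomial is *Hurwitz* if all its roots have negative real part. A scalar or row function is *admissible* if it is real rational, stable and strictly proper. The coefficient of degree $i$ in a polynomial $a$ is written $a_i$.

**Lemma 1**

The closed loops $W_k$ with $k$ stabilizing are exactly the functions $N/a$, where $a$ is Hurwitz of degree $n$ and $N$ is the row polynomial of degree less than $n$ with

$$N(\lambda_i)=a(\lambda_i)E_i,\qquad i=0,\dots,n-1. \tag{4}$$

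Moreover, $\phi_p$ attains its minimum.

*Proof.* Put $\chi=\prod_i(s-\lambda_i)$ and $\chi^{[i]}=\chi/(s-\lambda_i)$. The rank-one update formula gives $W_k=N/a$, where

$$a=\det(sI-A+bk)=\chi+\sum_i k_i\chi^{[i]},\qquad N=\sum_i k_i\chi^{[i]}E_i .$$

This implies (4). Any monic $a$ of degree $n$ is obtained by taking $k_i=a(\lambda_i)/\chi^{[i]}(\lambda_i)$.

Let $\underline\sigma>0$ be the least singular value of $E$. Then $|W_k(\mathrm j\omega)|\ge\underline\sigma|k|/(\omega+\|A\|+\sqrt n|k|)$. Integration over $[0,|k|]$ shows that $\phi_p(k)\to\infty$ as $|k|\to\infty$.

If $k$ is on the boundary of the stabilizing set, then $A-bk$ has an eigenvalue $\mathrm j\nu$, $\nu\ge0$, with a unit eigenvector $v$. Since $A$ has no imaginary eigenvalue, $kv\ne0$. Also $|W_k(\mathrm j\omega)|\ge\underline\sigma|kv|/|\omega-\nu|$. By Fatou's lemma $\phi_p$ tends to infinity at this boundary point. Hence its sublevel sets are compact. ∎

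In particular $W_k(1)=E_0$, so $\phi(k)\ge1$. For $\theta>1$ the gain $(\theta,0,\dots,0)$ gives

$$W_k=\frac{\theta E_0}{s+\theta-1},\qquad \phi(k)=\frac{\theta}{\theta-1}. \tag{5}$$

Thus $\inf\phi=1$ for every plant in $\mathscr C$. Define

$$\mu_\infty=(2\pi)^{1/r},\qquad \mu_1=\rho_p\,\mu_\infty .$$

Parts (i) and (ii) of the next lemma are classical Hardy space facts.

**Lemma 2**

(i) If $W$ is admissible and $x>0$, then $|W(x)|^r\le\|W\|_r^r/(2\pi x)$.

(ii) The infimum of $\|V\|_r$ over admissible scalar $V$ with rational coefficients and $V(1)=1$ is $\mu_\infty$.

(iii) The minimum of $\|V\|_r$ over first-order admissible scalar $V$ with $V(1)=1$ is $\mu_1$. It is attained only by $V_1=r/(s+r-1)$.

(iv) If $p>1$, some second-order admissible scalar $V$ has $V(1)=1$ and $\|V\|_r<\mu_1$. In particular $\rho_p>1$.

*Proof.* (i) The function $|W(s)|^r|s+x|^2$ is bounded and subharmonic in the right half-plane. Poisson's inequality at $s=x$ gives $4x^2|W(x)|^r\le(2x/\pi)\|W\|_r^r$.

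(ii) The lower bound is (i). The function $[2/(s+1)]^{1/p}$ belongs to $H^r$, equals 1 at $s=1$ and has norm $\mu_\infty$. Stable strictly proper rational functions are dense in $H^r$, and point evaluation is continuous. Take an approximant, symmetrize it to make it real, round its coefficients, and divide by its value at 1.

(iii) For $V=(1+\alpha)/(s+\alpha)$ we have

$$\|V\|_r^r=(1+\alpha)^r\alpha^{1-r}\int_0^\infty(1+\omega^2)^{-p}\,\mathrm d\omega .$$

This is least exactly when $\alpha=r-1$.

(iv) Take $V=V_1[1+t(s-1)/(s+\theta)]$ with $\theta>0$. The derivative of $\|V\|_r^r$ at $t=0$, multiplied by $\theta/r$, is

$$\int_0^\infty|V_1(\mathrm j\omega)|^r\,\frac{\theta(\omega^2-\theta)}{\omega^2+\theta^2}\,\mathrm d\omega .$$

The integrand is dominated by $(1+\omega/2)|V_1|^r$, which is integrable because $r>2$. The integral therefore tends to $-\mu_1^r$ as $\theta\to\infty$. Choose $\theta$ large and then $t>0$ small. ∎

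For $p=1$ we have $\mu_1=\mu_\infty$. The gain $(2,0,\dots,0)$ is then optimal for every plant in $\mathscr C$, and its $H^\infty$ norm is 2.

## 3. THE APPROXIMATION THRESHOLD

Fix $p>1$, a number $\delta\in(0,\mu_1)$, and an admissible scalar function $V$ with $V(1)=1$. Let its monic denominator $d$ have degree $D\ge2$.

The letter $C$ denotes a positive quantity, not the same at each occurrence, which is at most $2^{n^\kappa}$ for some $\kappa$ depending only on $p$, $\delta$ and $V$. Here $n\ge2$. It never depends on the gain or on the parameters $M$ and $\varepsilon$ below. A product of polynomially many such quantities is another one.

For polynomials of degree at most $m\le n$, Lagrange interpolation shows that the following agree to within a factor $C$: the largest modulus of a coefficient, the maximum modulus on $[0,1]$ or on $[1,2]$, and the maximum modulus at $m+1$ distinct integers in $[-n,n]$.

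### Gains which improve on the first-order design

The first lemma expresses the fact that such a gain needs at least two closed-loop poles away from the origin.

**Lemma 3**

Write $W_k=N/a$ as in Lemma 1, scaled so that $a(1)=1$. If $\phi_p(k)\le\mu_1$, the coefficients of $N$ are bounded by $C$. If $\phi_p(k)\le\mu_1-\delta$, then also

$$a_0+a_1+\dots+a_{n-2}\ge1/C. \tag{6}$$

*Proof.* The coefficients of $a$ are positive and sum to one. By Lemma 2(i),

$$|N(x)|\le\mu_1x^{-1/r}a(x),\qquad x>0. \tag{7}$$

Taking $x\in[1,2]$ proves the first assertion.

For $\alpha\in[0,1]$ put $U_\alpha=1/(\alpha s+1-\alpha)$. Its $L_r$-norm over the band $I=[\tau,1/\tau]$ is continuous in $\alpha$. As $\tau\downarrow0$ this norm increases to a limit which is at least $\mu_1$, by Lemma 2(iii); the limit is infinite for $\alpha=0,1$. By compactness there is $\tau\in(0,1)$, depending only on $p$ and $\delta$, for which the norm over $I$ exceeds $\mu_1-\delta/2$ for every $\alpha$.

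Suppose that the sum in (6) is at most $t^{n-1}$, where $0<t\le\frac12$. Then $a(x)\le Ct^{n-1}$ on $[t,2t]$. Applying (7) to the polynomial $y\mapsto N(ty)$ on $[1,2]$ gives

$$|N_i|\le Ct^{\,n-1-i-1/r}\le Ct^{1/2},\qquad i\le n-2 .$$

Put $\alpha=a_n$. Since $N(1)=E_0$ and $a(1)=1$, all coefficients of

$$N-E_0s^{n-1}\qquad\text{and}\qquad a-s^{n-1}(\alpha s+1-\alpha)$$

are bounded by $Ct^{1/2}$. For $s=\mathrm j\omega$ with $\omega\in I$ we have $|s^{n-1}(\alpha s+1-\alpha)|\ge\tau^n/2$ and $|s|\le1/\tau$. Hence, for a suitable $t=1/C$, the $L_r$-norm of $W_k-U_\alpha E_0$ over $I$ is less than $\delta/2$. This gives $\phi_p(k)>\mu_1-\delta$, a contradiction. ∎

We now specify the slow modes. For $i=1,\dots,n-1$ let

$$\nu_i=-(i+1),\qquad \lambda_i=\varepsilon\nu_i,\qquad \beta(\sigma)=\prod_{l=1}^{n-1}(\sigma-\nu_l),\qquad \beta^{[i]}=\frac{\beta}{\sigma-\nu_i}. \tag{8}$$

Throughout, $M\ge1$ and $0<\varepsilon\le1/M$.

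Let $\mathscr P_m$ be the space of real polynomials of degree at most $m$, identified with their coefficient vectors. Let $\Pi:\mathscr P_{n-2}\to\mathbb R^q$ be a linear map of norm at most 2. We say that the plant *carries $\Pi$ at height $M$* if, in some $q$ columns of $E$, row $i$ equals $M\Pi(\beta^{[i]})$ for each $i\ge1$. By Lagrange's formula,

$$\sum_{i=1}^{n-1}\frac{g(\nu_i)}{\beta^{[i]}(\nu_i)}\,\Pi(\beta^{[i]})=\Pi(g),\qquad g\in\mathscr P_{n-2}. \tag{9}$$

**Lemma 4**

Let the plant carry $\Pi$ at height $M\ge C$, and let $\phi_p(k)\le\mu_1-\delta$. Put $\hat a(\sigma)=a(\varepsilon\sigma)/a(\varepsilon)$, and let $g$ be $\hat a$ with its terms of degrees $n-1$ and $n$ deleted. Then

$$g(1)\ge\tfrac12,\qquad |\Pi(g)|\le C/M. \tag{10}$$

If in addition $|\Pi(\beta^{[i]})|\ge1$ for every $i$, then $\phi(k)\ge M/C$.

*Proof.* Scale so that $a(1)=1$, and put $\hat N(\sigma)=N(\varepsilon\sigma)/a(\varepsilon)$. By (6), $a(\varepsilon)\ge\varepsilon^{n-2}/C$. Lemma 3 then gives

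$$\hat a_{n-1}+\hat a_n\le C\varepsilon,\qquad |\hat N_{n-2}|\le C,\qquad |\hat N_{n-1}|\le C\varepsilon .$$

Since $\hat a(1)=1$, the first inequality in (10) follows.

The divided difference of $\hat N$ at the nodes $\nu_i$ is

$$\sum_i\frac{\hat N(\nu_i)}{\beta^{[i]}(\nu_i)}=\hat N_{n-2}+\hat N_{n-1}\sum_i\nu_i ,$$

so it is bounded by $C$. By (4), $\hat N(\nu_i)=\hat a(\nu_i)E_i$, and we know that $|\hat a(\nu_i)-g(\nu_i)|\le C\varepsilon$. By (9), the $q$ distinguished columns of the left side therefore differ from $M\Pi(g)$ by at most $CM\varepsilon\le C$. This proves (10).

For the last assertion, $g(1)\ge\frac12$ implies $|g(\nu_i)|\ge1/C$ for some $i$. For $M\ge C$ it follows that $|\hat a(\nu_i)|\ge1/C$, and so $|\hat N(\nu_i)|\ge M/C$. On the other hand $|\hat N|\le\phi(k)\hat a\le\phi(k)$ on $[0,1]$, whence $|\hat N(\nu_i)|\le C\phi(k)$. ∎

### Construction of good gains

**Lemma 5**

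Let $h$ be monic and Hurwitz of degree $m=n-D$, with

$$\max_l|h_l|\le C,\qquad |h(\mathrm j\omega)|\ge(1+\omega)^m/C\quad(\omega\ge0). \tag{11}$$

Let $R$ be a row polynomial of degree less than $m$ with coefficients bounded by $CM$. Define $a$ and $N^0$ by

$$a(s)=d(s)\,\varepsilon^mh(s/\varepsilon),\qquad \frac{N^0(s)}{a(s)}=V(s)E_0+\frac{R(s/\varepsilon)}{h(s/\varepsilon)}. \tag{12}$$

Suppose that

$$|N^0(\lambda_i)-a(\lambda_i)E_i|\le\varepsilon^n|a(\lambda_i)|,\qquad i=1,\dots,n-1. \tag{13}$$

Then the gain with characteristic polynomial $a$ satisfies $\phi_p(k)\le\|V\|_r+CM\varepsilon^{1/r}$.

*Proof.* At $s=\mathrm j\omega$ the last term in (12) is bounded by $CM\varepsilon/(\varepsilon+\omega)$. Its norm is thus at most $CM\varepsilon^{1/r}$. It remains to compare $N^0$ with the true numerator $N$. By (4),

$$N-N^0=\sum_{i=0}^{n-1}\frac{a(\lambda_i)E_i-N^0(\lambda_i)}{\chi^{[i]}(\lambda_i)}\,\chi^{[i]} .$$

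For $i=0$ the numerator of the fraction is $-d(1)\varepsilon^mR(1/\varepsilon)$ and the denominator is at least 1. For $i\ge1$ the numerator is bounded by $C\varepsilon^n$ and the denominator has modulus at least $\varepsilon^{n-2}$. Every fraction is therefore bounded by $CM\varepsilon$. Furthermore,

$$|\chi^{[i]}(\mathrm j\omega)|\le C(1+\omega)(\varepsilon+\omega)^{n-2},\qquad |a(\mathrm j\omega)|\ge(1+\omega)^D(\varepsilon+\omega)^{n-D}/C. \tag{14}$$

Since $D\ge2$, we obtain $|(N-N^0)/a|\le CM\varepsilon/(1+\omega)$ on the axis. The triangle inequality completes the proof. ∎

### Encoding satisfiability

We use two published facts about a polynomial $h$ of degree $m>5$ with positive coefficients.

(H1) If $h$ is Hurwitz, then $h_lh_{l+3}\le h_{l+1}h_{l+2}$ for $0\le l\le m-3$. These inequalities express the non-negativity of $2\times2$ minors of the Hurwitz matrix.¹²

(H2) If $h_lh_{l+3}\le\frac13h_{l+1}h_{l+2}$ for $0\le l\le m-3$, then $h$ is Hurwitz. This is a weak form of the Lipatov–Sokolov criterion.¹³˒¹⁴

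Take a 3-SAT formula with $n_1$ variables and $n_2$ clauses. For $y=(y_0,y_1,\dots,y_{n_1})$, give the $i$th variable the *value* $y_i$ and its negation the value $1001y_0-y_i$. Put $B=9n_1+6n_2$. Define linear forms $\gamma_l(y)$, periodic in $l\in\mathbb Z$ with period $B$, as follows.

- For $1\le i\le n_1$, put $\gamma_{9i-6}=y_i$ and $\gamma_{9i-3}=1001y_0-y_i$.
- For $1\le i\le n_2$, let $\gamma_{9n_1+6i-3}$ be the sum of the values of the three literals in clause $i$, minus $999y_0$.
- For all other residues, put $\gamma_l=y_0$.

Two of the exceptional positions are three apart only when they belong to the same variable. With $\|y\|=\max_i|y_i|$, every form satisfies $|\gamma_l(y)|\le2007\|y\|$.

To reach the sharp threshold we must allow $D$ to be large. The encoding must then survive multiplication by polynomials of degree $D-2$, and for this reason we repeat it. Set

$$L=D-2,\qquad m=(L+1)(B+14),\qquad n=m+D,$$

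$$H_y(\sigma)=\sum_{l=0}^m10^{-l^2}\gamma_l(y)\sigma^l,\qquad \mathscr V=\Big\{\sum_{t=0}^L\sigma^tH_{y^t}:\ y^0,\dots,y^L\in\mathbb R^{n_1+1}\Big\}\subset\mathscr P_{n-2}.$$

For the rest of this section $\Pi$ is the orthogonal projection of $\mathscr P_{n-2}$ onto $\mathscr V^\perp$. Its matrix is rational and can be computed in polynomial time.

**Lemma 6**

(i) If the formula is satisfiable, there is a monic Hurwitz $h$ of degree $m$ which satisfies (11) and $\Pi(\sigma^th)=0$ for $0\le t\le L$.

(ii) Let $g\in\mathscr P_{n-2}$ be the truncation of a Hurwitz polynomial of degree $n$ with positive coefficients. If $g(1)\ge\frac12$ and $|\Pi(g)|\le1/C$, for a suitable $C$, then the formula is satisfiable.

*Proof.* (i) Take $y_0=1$, and take $y_i=1000$ or $1$ according as the $i$th variable is true or false in a satisfying assignment. Every $\gamma_l$ is then an integer in $[1,2001]$, and $\gamma_l\gamma_{l+3}\le2001$. Since

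$$l^2+(l+3)^2-(l+1)^2-(l+2)^2=4, \tag{15}$$

the ratios in (H2) for $H_y$ are at most $0.2001$. Thus $H_y$ is Hurwitz. Let $h$ be its monic multiple. Clearly $\sigma^th\in\mathscr V$ for $t\le L$.

The polynomial $10^{m^2}H_y$ has integer coefficients bounded by $C$. Hence its roots $\zeta_i$ and the coefficients of $h$ are bounded by $C$. Its resultant with its reflection $\sigma\mapsto-\sigma$ is the non-zero integer

$$\pm\gamma_m^{2m}\prod_{i,l}(\zeta_i+\zeta_l).$$

Each factor is bounded by $C$, so each has modulus at least $1/C$. In particular $|\operatorname{Re}\zeta_i|\ge1/C$. It follows that $|\mathrm j\omega-\zeta_i|\ge(1+\omega)/C$, which gives (11).

(ii) Write $g-\Pi(g)=\sum_t\sigma^tH_{y^t}$. The value of this polynomial at 1 is at least $\frac14$, so $\max_t\|y^t\|\ge1/C$. For $L\le l\le m$ its $l$th coefficient is

$$\sum_{t=0}^L10^{-(l-t)^2}\gamma_{l-t}(y^t).$$

We first find a full period on which one term dominates. Put $T_t(l)=10^{-(l-t)^2}\|y^t\|$. When $l$ increases by one, the ratio $T_{t'}/T_t$ of two non-zero terms is multiplied by $100^{t'-t}$. The largest index maximizing $T_t(l)$ is therefore non-decreasing in $l$. Since $m-L+1>(L+1)(B+13)$, it has a constant value $t$ on at least $B+13$ consecutive integers.

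Discard five of these integers at each end. At least $B+3$ remain, and on them

$$T_{t'}(l)\le10^{-10|t'-t|}T_t(l)\quad\text{for all }t',\qquad T_t(l)\ge10^{-m^2}/C .$$

The terms with $t'\ne t$ contribute at most $2007\sum_{t'\neq t}T_{t'}(l)<5\times10^{-7}T_t(l)$. The contribution of $\Pi(g)$ is also below $5\times10^{-7}T_t(l)$ if the constant in the hypothesis is large enough. Shifting the index by $t$, we obtain

$$|10^{l^2}g_{l+t}-\gamma_l(y^t)|\le10^{-6}\|y^t\| \tag{16}$$

for $B+3$ consecutive values of $l$.

Put $y=y^t/\|y^t\|$. The coefficients of $g$ are positive, so (16) gives $\gamma_l(y)\ge-10^{-6}$ for every residue $l$. Thus every coordinate of $y$ is at least $-10^{-6}$, and $y_i\le1001y_0+10^{-6}$ for $i\ge1$. Some coordinate equals 1, so $y_0\ge1/1002$.

Rescale $y$ so that $y_0=1$. Up to a common positive factor, we now have

$$g_{l+t}=10^{-l^2}\tilde\gamma_l,\qquad \tilde\gamma_l>0,\qquad |\tilde\gamma_l-\gamma_l(y)|\le0.002 .$$

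For each variable $i$ our range contains a block $l,\dots,l+3$ with $l\equiv9i-6\pmod B$. By (H1) and (15),

$$\tilde\gamma_l\tilde\gamma_{l+3}\le10^4(1.002)^2,\qquad\text{while}\qquad\tilde\gamma_l+\tilde\gamma_{l+3}>1000 .$$

Hence one of the two literals of this variable has value at most 21. Their values sum to 1001, so exactly one has value greater than 21. Declare that literal true.

Each clause form is at least $-0.002$, so the values of its three literals sum to more than 998. At least one of them is therefore true. ∎

**Theorem 1**

Fix $p>1$.

(i) For every plant in $\mathscr C$ we have $\mu_\infty\le\min\phi_p\le\mu_1$. The gain $(2p,0,\dots,0)$ has cost $\mu_1$, and so is optimal to within the factor $\rho_p$.

(ii) For every fixed $\delta$ with $0<\delta<(\mu_1-\mu_\infty)/2$, it is NP-hard to distinguish, among plants in $\mathscr C$ with rational data, between

$$\min\phi_p\le\mu_\infty+\delta\qquad\text{and}\qquad\min\phi_p>\mu_1-\delta .$$

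(iii) Fix $1\le\rho<\rho_p$. Unless P = NP, no polynomial-time algorithm finds, for every such plant, a rational stabilizing gain with $\phi_p(k)\le\rho\min\phi_p$.

*Proof.* Part (i) follows from $W_k(1)=E_0$, equation (5) and Lemma 2.

For (ii), use Lemma 2(ii) to fix $V$ with rational coefficients, $V(1)=1$ and $\|V\|_r\le\mu_\infty+\delta/2$. Its order $D$ is at least 2, by Lemma 2(iii). Given a formula, construct $n$ and $\Pi$ as above. Put

$$M=2^{n^\kappa},\qquad \varepsilon=M^{-\lceil2r\rceil}.$$

The integer $\kappa$ is chosen, independently of the formula, so that $M$ exceeds $C^2$ and $2C/\delta$ for each of the finitely many bounds $C$ used in the proof, and so that no $\varepsilon\nu_i$ is a pole of $V$.

Take the eigenvalues (8) and the rows

$$E_0=(1,\ 0,\ 0),\qquad E_i=\big(V(\lambda_i),\ M\Pi(\beta^{[i]}),\ \varepsilon^ne_i\big),\quad i\ge1, \tag{17}$$

where the $e_i$ are the unit vectors of $\mathbb R^{n-1}$. This plant belongs to $\mathscr C$, carries $\Pi$ at height $M$, and is computable in polynomial time.

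If some gain has $\phi_p(k)\le\mu_1-\delta$, then Lemmas 4 and 6(ii) show that the formula is satisfiable.

Conversely, suppose that it is satisfiable, and take $h$ from Lemma 6(i). Let $S$ be the row polynomial of degree at most $n-2$ with

$$S(\nu_i)=Mh(\nu_i)\Pi(\beta^{[i]}),\qquad i=1,\dots,n-1.$$

Its coefficients are bounded by $CM$. By (9),

$$\sum_i\frac{\nu_i^tS(\nu_i)}{\beta^{[i]}(\nu_i)}=M\Pi(\sigma^th)=0,\qquad 0\le t\le L .$$

These sums are the first $L+1$ coefficients in the expansion of $S/\beta$ at infinity. Hence $\deg S\le(n-1)-(L+2)=m-1$.

Put $R=(0,S,0)$. Then (13) holds, since only the last block of (17) is unmatched. Lemma 5 supplies a gain with

$$\phi_p(k)\le\|V\|_r+C/M\le\mu_\infty+\delta .$$

This proves (ii).

For (iii), choose $\delta$ so small that $\rho(\mu_\infty+\delta)<\mu_1-\delta$, and run the algorithm on (17). From its output compute the polynomial $g$ of Lemma 4, and test whether $g(1)\ge\frac12$ and $|\Pi(g)|^2\le1/M$. If the formula is satisfiable, the test succeeds by Lemma 4. If the test succeeds, the formula is satisfiable by Lemma 6(ii). This decides 3-SAT in polynomial time. ∎

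## 4. A THIRD-ORDER EXAMPLE AND COMPUTATIONAL CONSEQUENCES

Suppose now that the smoothed problem can be solved accurately. We ask how good the resulting gain is for the original $H^\infty$ problem.

### Example: one unstable mode and two slow modes

Consider the plant in $\mathscr C$ with

$$A=\begin{bmatrix}1&0&0\\0&-2\varepsilon&0\\0&0&-3\varepsilon\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad E=\begin{bmatrix}1&0&0\\2M&\varepsilon^3&0\\M&0&\varepsilon^3\end{bmatrix}. \tag{18}$$

Recall that $\inf\phi=1$ and that the quadratic optimum $(2,0,0)$ has $\phi=2$.

**Theorem 2**

For each $p>1$ there are positive constants $\eta_p$ and $C_p$ with the following property. If $M\ge C_p$ and $0<\varepsilon\le(C_pM)^{-2p}$, then every stabilizing gain for (18) with

$$\phi_p(k)\le(1+\eta_p)\min\phi_p$$

satisfies $\phi(k)\ge M/C_p$.

*Proof.* Take the second-order function $V$ of Lemma 2(iv), and define $\delta$ by $\|V\|_r=\mu_1-3\delta$. Since $n=3$, all the quantities $C$ now depend on $p$ alone. Put

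$$y_1=2M-V(-2\varepsilon),\qquad y_2=M-V(-3\varepsilon),\qquad \theta=\frac{2y_1-3y_2}{y_1-y_2}.$$

As $M\to\infty$ with $\varepsilon\le1/M$, we have $\theta\to1$. Let

$$h=\sigma+\theta,\qquad R=y_1(\theta-2)E_0 .$$

Then $R/h$ equals $y_1E_0$ at $\sigma=-2$ and $y_2E_0$ at $\sigma=-3$. The function (12) therefore matches the first column of $E$ at both slow eigenvalues, so (13) holds. For large $M$ the other hypotheses of Lemma 5 are clear. If $C_p$ is large enough, that lemma gives

$$\min\phi_p\le\mu_1-3\delta+CM\varepsilon^{1/r}\le\mu_1-2\delta .$$

Define $\eta_p$ by $1+\eta_p=(\mu_1-\delta)/(\mu_1-2\delta)$. Every gain in the statement then has $\phi_p(k)\le\mu_1-\delta$.

Finally, let $\Pi(g)=g_0-g_1$ on $\mathscr P_1$. Then $\Pi(\sigma+3)=2$ and $\Pi(\sigma+2)=1$, so the plant carries $\Pi$ at height $M$ in its first column. The last assertion of Lemma 4 gives $\phi(k)\ge M/C$. ∎

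For any finite set of exponents $p>1$, the hypotheses of Theorem 2 hold simultaneously when $M$ is large and $\varepsilon$ is small enough. A single plant (18) therefore makes all the corresponding minimizers as bad as we please. The order three cannot be reduced.

**Theorem 3**

For each $p>1$ there is a constant $C_p$ such that, for every plant in $\mathscr C$ with $n\le2$, every minimizer of $\phi_p$ satisfies $\phi(k)\le C_p$.

*Proof.* The case $n=1$ follows from Lemma 2(iii). Suppose there is a sequence of second-order plants and gains with $\phi_p(k)\le\mu_1$ and $\phi(k)\to\infty$. By an orthogonal change of $w$, and deletion of zero columns, we may assume that $E$ has two columns.

Write $W_k=N/a$ with $a(1)=1$. By Lemma 3 we may assume that $N\to N^*$ and $a\to a^*$. The function $N^*/a^*$ has modulus 1 at $s=1$, and has finite $L_r$-norm by Fatou's lemma. It is therefore strictly proper and has a pole off the imaginary axis. This forces $a_1^*>0$.

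Since $|a(\mathrm j\omega)|\ge a_1\omega$, the norms $\phi(k)$ can be unbounded only if $a_0^*=0$. The pole off the axis then forces $a_2^*>0$. Hence, far enough along the sequence,

$$W_k=U+Z,\qquad U=\frac{v}{s+\theta},\qquad Z=\frac{\alpha\xi}{s+\alpha}.$$

Here $\alpha\downarrow0$, $\theta$ has a positive finite limit, the real row $v$ is bounded, and the real row $\xi$ satisfies $|\xi|\to\infty$.

Since $|U(1)|\ge1-\alpha|\xi|$, Lemma 2(iii) gives $\|U\|_r^r\ge\mu_1^r(1-r\alpha|\xi|)$. For $r\ge2$ we have the pointwise convexity inequality¹⁵

$$|U+Z|^r\ge|U|^r+r|U|^{r-2}\operatorname{Re}(ZU^*)+\frac{|Z|^r}{2^{r-1}-1},$$

where $U^*$ is the conjugate transpose. The functions $U$ are uniformly bounded on the axis, and

$$\int_0^\infty|\operatorname{Re}(ZU^*)|\,\mathrm d\omega\le\alpha|\xi||v|\int_0^\infty\frac{(\theta\alpha+\omega^2)\,\mathrm d\omega}{(\theta^2+\omega^2)(\alpha^2+\omega^2)}=\frac{\pi\alpha|\xi||v|}{\theta+\alpha}.$$

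Also $\|Z\|_r^r$ is a fixed positive multiple of $\alpha|\xi|^r$. Integration gives

$$\mu_1^r\ge\mu_1^r-c_1\alpha|\xi|+c_2\alpha|\xi|^r,$$

with $c_1,c_2>0$ fixed along the sequence. This contradicts $|\xi|\to\infty$. ∎

### Remarks

(i) *Compact parameter sets and finite $c$.* Let $\Xi$ be the compact set of gains with $|k|\le K$ whose closed-loop poles have real part at most $-1/K$. Let $c\ge2(\|A\|+\sqrt nK+K\|E\|)$. For $k\in\Xi$ and $\omega\ge c$ we have $|W_k(\mathrm j\omega)|\le2K\|E\|/\omega\le1$. Truncation at $c$ therefore changes $\phi_p^r$ by at most $4K^2\|E\|^2/c$.

In Theorem 1 the gains supplied by Lemma 5 satisfy $|k|\le C\varepsilon^{-n}$, and their poles have real part at most $-\varepsilon/C$. Thus $K$ and $c$ can be chosen with polynomially many digits, and the hardness result holds for Problem $P_p$ of Reference 1. In Theorem 2, take $K$ so large that $\Xi$ contains $(2,0,0)$ and a minimizer of $\phi_p$. For all large $c$, every minimizer of (1) over $\Xi$ is then covered by that theorem.

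(ii) *Size of the threshold.* We have $\rho_2\approx1.043$ and $\rho_5\approx1.058$. Also $\rho_1=1$ and $\rho_p\to1$ as $p\to\infty$, in agreement with the two elementary end cases. For the integral $\phi_p^{2p}$, which is what Reference 1 passes to the optimizer, the threshold is $\rho_p^{2p}\sim(\mathrm e/2)\sqrt{p/\pi}$.

(iii) *Scope.* Theorem 2 is consistent with the convergence theorem of Reference 1, in which the plant is fixed before $p$ tends to infinity. Like that theorem it concerns global solutions, and it does not predict where a local solver stops. The reduction in Theorem 1 uses widely separated time scales, so it does not establish strong NP-hardness. The hardness applies to every class containing $\mathscr C$, whereas the matching factor $\rho_p$ is proved for $\mathscr C$ only.

## 5. CONCLUSIONS

For single-input static state feedback, $L_{2p}$ smoothing with a fixed $p>1$ can turn an elementary $H^\infty$ problem into an NP-hard one. On the class $\mathscr C$, the gain which ignores every stable mode has the best approximation factor achievable in polynomial time, unless P = NP. Improving on that gain can increase the $H^\infty$ norm without bound once the plant has three states. Consequently the convergence theorem of Reference 1 cannot be supplemented by an error bound depending only on the exponent and the dimensions of the plant, even in the absence of structural and functional constraints.
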